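# An Excluded-Grid Theorem for Lattice-based Minimum Error Rate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Error Rate Training (MERT) on lattices computes the envelope of all paths in a directed acyclic graph whose arc costs are affine in one parameter. The method was published with a linear bound on the size of this envelope. That bound holds for series-parallel lattices but fails in general, where envelopes can have quasi-polynomial size. In this paper, we show that directed grids are the only cause of superpolynomial growth. If the largest grid in a lattice with $m$ arcs has order $g$, then every envelope has at most $m^{O(\log 2g)}$ segments, and suitable costs produce $g^{\Omega(\log g)}$ segments. The exponent of the upper bound is optimal up to a constant factor. Consequently, a minor-closed class of lattices has polynomial envelopes if and only if it excludes a grid. The upper bound follows from a structure theorem: the paths of every lattice can be represented by a series-parallel lattice with $m^{O(\log 2g)}$ arcs.

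## 1 Introduction

A linear translation model is commonly tuned by moving its weight vector along a line $\lambda+\gamma d$ and choosing the point with the smallest error count (Och, 2003). In (Macherey et al., 2008), this line optimization is carried out over all hypotheses in a lattice. After a change of sign, each arc $e$ has an affine cost $c_e(\gamma)$, and the decoder selects a source-to-sink path $P$ which attains

$$\mathrm{Env}(\gamma)=\min_P\sum_{e\in P}c_e(\gamma). \tag{1}$$

The error count is constant on each linear segment of this *envelope*. Lattice MERT propagates envelopes from the source to the sink, so its efficiency depends on their number of segments.

The theorem in Section 4 of (Macherey et al., 2008) states that this number is at most the number $m$ of arcs, and the bound is repeated in (Dyer, 2013). The proof merges a cut of the lattice into one node and assumes that no optimal paths are lost. This assumption fails, and the statement is false. Eq. (1) is the parametric shortest path problem, whose worst case is $m^{\Theta(\log m)}$ (Gusfield, 1980; Carstensen, 1983).

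This leaves the question of which lattices permit an efficient exact line optimization. Polynomial bounds are known for lattices of bounded treewidth and for lattices whose paths have bounded length. The first kind has small separators, whereas the second may be dense, and neither condition is necessary.

In this paper, we answer the question in terms of one parameter, the order $g$ of the largest directed grid in the lattice. For every lattice with $m\ge2$ arcs, we prove

$$2^{\lfloor(\log g)/3\rfloor^2}\ \le\ \max_{\text{affine costs}}\ \#\{\text{segments of Env}\}\ \le\ m^{O(\log 2g)}. \tag{2}$$

Logarithms are binary. The main result is the upper bound, which needs no assumption on the width, depth or density of the lattice. It contains both polynomial cases and, up to a constant in the exponent, Gusfield's bound. It also shows that every family of lattices with $m^{\Omega(\log m)}$ segments contains grids of order $m^{\Omega(1)}$. The lower bound adapts known constructions.

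Section 2 fixes the notation and reviews series-parallel lattices. Section 3 introduces braids and extracts a grid from a braid with only polynomial loss. Section 4 derives small separating sets from the absence of braids. These are used in Section 5 to prove the upper bound. Section 6 gives the lower bounds, and Section 7 the consequences for line optimization. Related work is discussed in Section 8, and Section 9 contains a summary.

## 2 Envelopes on Series-Parallel Lattices

A *lattice* is a directed acyclic graph $G=(V,E)$ with a source $s$ and a sink $t\ne s$ in which every node lies on an $s$–$t$ path. Parallel arcs are allowed. All paths are directed, and *disjoint* means node-disjoint. We write $x\le y$ if $y$ is reachable from $x$. The *interval* $[x,y]$ consists of the nodes $z$ with $x\le z\le y$, and the open interval $(x,y)$ omits $x$ and $y$.

A *grid of order $k$* consists of $k$ disjoint paths, the rows, and $k$ disjoint paths, the columns, such that:

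- each row intersects each column in a path, which may be a single node;
- each row meets the columns in the order $1,\dots,k$, and each column meets the rows in the order $1,\dots,k$.

We denote by $g(G)$ the largest order of a grid in $G$. The *grid lattice* $\Gamma_k$ is the $k\times k$ array of nodes with arcs pointing right and down.

An *expression* is built from arcs by union and concatenation, and it denotes a set of paths. Its *size* is the number of occurrences of arcs. An expression is the same as a series-parallel lattice whose arcs are labeled with arcs of $G$. The first lemma collects two standard facts.

**Lemma 1:**

(a) If the $s$–$t$ paths of $G$ have an expression of size $\sigma$, then every envelope of $G$ has at most $\sigma$ segments.

(b) Let $Y\subseteq V$. Suppose that for some pairs of distinct nodes $x,y\in Y$ we are given an expression $M(x,y)$ of size at most $\sigma$ which denotes a set of $x$–$y$ paths. Call these paths *pieces*. Then for $x,y\in Y$ there is an expression of size at most $(2|Y|)^{\lceil\log p\rceil}\sigma$ which denotes only $x$–$y$ paths and includes all those that consist of at most $p$ pieces.

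**Proof:** (a) Union and concatenation correspond to the minimum and the sum of two concave piecewise linear functions. In both cases, the result has at most as many segments as the two arguments together.

(b) Replace each $M(x,y)$ by $M(x,y)\cup\bigcup_{z\in Y\setminus\{x,y\}}M(x,z)M(z,y)$, omitting empty terms. This doubles the permitted number of pieces and multiplies the size bound by at most $2|Y|$. Repeat this $\lceil\log p\rceil$ times. □

## 3 Braids and Grids

A *braid of order $b\ge2$* consists of nodes $z_0\le z_1\le\dots\le z_b$ and $b$ disjoint paths, called *tracks*, each of which meets all the intervals $[z_{i-1},z_i]$. Braids are convenient because they satisfy an exact duality.

**Lemma 2:** Let $G$ be an acyclic graph without a braid of order $b$. For every chain $z_0\le\dots\le z_b$, there is a set of fewer than $b$ nodes which intersects every path that meets all the intervals $I_i=[z_{i-1},z_i]$.

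**Proof:** Let $G'$ retain those arcs whose two ends lie in a common interval $[z_{p-1},z_{p+1}]$. A path of $G$ which meets every $I_i$ contains a path of $G'$ from $I_1$ to $I_b$.

Conversely, take a path of $G'$ from $I_1$ to $I_b$, and let $v$ be its first node with $z_{i-1}\le v$. If the path starts at $v$, then $v\le z_1\le z_i$. Otherwise, the arc entering $v$ lies in some $[z_{p-1},z_{p+1}]$. Its tail is not reachable from $z_{i-1}$, so $p<i$, and again $v\le z_i$. Thus the path meets every $I_i$. Menger's theorem in $G'$ now gives the claim. □

For the rest of this section, we fix a braid of order $b$ and a topological order of $G$. The nodes $z_i$ are distinct. The $i$-th *slot* is the range from $z_{3i}$ to $z_{3i+2}$ in the topological order. There are at least $\lfloor b/3\rfloor$ slots, and they are pairwise disjoint. A *window* is the range spanned by some consecutive slots. A *route* is a path which meets each track in a single subpath or not at all. We use four observations.

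1. Each slot contains a path from any track to any other track, namely through $z_{3i+1}$.
2. A path which ends on a track can be continued along that track to any path which starts on it in a later window.
3. A path which returns to a track can be shortcut along that track. Hence every path can be turned into a route with the same ends, in the same window, without meeting additional tracks.
4. If $k$ tracks are visited in the same order by routes in $k$ different slots, then these tracks and routes form a grid of order $k$.

Let $o$ be a track. A set $S$ of other tracks is *exposed* in a window if, for every $a\in S$, the window contains a path from $o$ to $a$ which meets no other track of $S$.

**Lemma 3:** Let $k\ge2$, and suppose that $G$ has no grid of order $k$. Let $U$ be a set of $u=(2k)^{13}$ tracks different from $o$, and let $W$ be a window of $(2k)^{28}$ slots. Then some set of $k$ tracks of $U$ is exposed in $W$.

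**Proof:** Suppose that there is no such set.

*Step 1: A stable window.* Divide the slots of $W$ into $2ku$ windows $W_1,W_2,\dots$ of $2ku$ slots each. For $S\subseteq U$, let $R_\nu(S)$ consist of $o$ and of the tracks of $U$ which can be reached from $o$ by an $S$-avoiding path within the span of $W_1,\dots,W_\nu$. Set $R_0(S)=\{o\}$.

Draw $e_1,\dots,e_k$ uniformly from $U$ without replacement, and let $S_j=\{e_1,\dots,e_j\}$. Since $S_k$ is not exposed, symmetry shows that, with probability at least $1/k$, the track $e_k$ belongs to none of the sets $R_\nu(S_{k-1})$. These sets grow at most $u$ times as $\nu$ increases. We can therefore fix $\nu$ with

$$\Pr\big[R_\nu(S_{k-1})\ne R_{\nu-1}(S_{k-1})\big]\le\frac1{2k}.$$

Let $H$ be the directed graph on $U\cup\{o\}$ with an arc $a\to a'$ whenever $W_\nu$ contains a path from $a$ to $a'$ which meets no third member of $U\cup\{o\}$. It is strongly connected by observation 1. If $R_\nu(S)=R_{\nu-1}(S)$, then observation 2 shows that this set is closed under the arcs of $H-S$. Hence, with probability at least $1/(2k)$, the track $e_k$ is unreachable from $o$ in $H-S_{k-1}$.

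*Step 2: A sequence of tracks that cannot be skipped.* For some $j<k$, with probability at least $1/(2k^2)$, the track $e_k$ is reachable in $H-S_{j-1}$ but not in $H-S_j$. Fix $S=S_{j-1}$ and $e_k$ so that the conditional probability of this event is at least $1/(2k^2)$. The track $e_j$ is then uniform over at least $u/2$ choices.

We obtain $h=u/(4k^2)=(2k)^{11}$ tracks which lie on every path from $o$ to $e_k$ in $H-S$, and such a path exists. Number them $a_1,\dots,a_h$ along one such path. They have the following property:

$(\ast)$ An $S$-avoiding route in $W_\nu$ which visits $a_p$ before $a_q$, where $p<q$, visits $a_p,a_{p+1},\dots,a_q$ in this order.

Indeed, if the part between $a_p$ and $a_q$ omitted $a_{p+1}$, there would be a walk from $o$ to $e_k$ in $H-S$ which omits $a_{p+1}$. The same argument then applies from $a_{p+1}$ onwards.

Call a slot of $W_\nu$ *rising* if, for some $p$, it contains a route which visits $a_p,\dots,a_{p+k-1}$ in this order. By observation 4, fewer than $kh$ slots are rising. Choose $J=4k^3$ other slots of $W_\nu$ and number them in topological order. Let $U'=\{a_k,a_{2k},\dots,a_h\}$, which has $h'=2^{11}k^{10}$ members. By $(\ast)$, an $S$-avoiding route in a chosen slot visits tracks of $U'$ only in decreasing order of their indices.

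*Step 3: Long routes.* In a chosen slot, fix a route from $o$ to each track of $U'$. Say that two tracks of $U'$ conflict if the route to one meets the other. If all these routes visited fewer than $h'/(2k)$ tracks of $U'$, the conflict graph would have average degree less than $h'/k-1$. By Turán's theorem, it would have an independent set of size $k$, and this set would be exposed.

Hence the $i$-th chosen slot contains a route $P_i$ from $o$ which visits at least $h'/(2k)$ tracks of $U'$. Its visits to $S$ cut it into at most $k$ parts. One of these $S$-avoiding parts visits a set $A_i\subseteq U'$ with $|A_i|\ge h'/(2k^2)$.

*Step 4: Common tracks.* Let $B$ be the set of tracks of $U'$ visited by some prefix of $P_i$, and let $j>i$. The sequence of visits of $P_j$ to $U'$ passes from $B$ to $U'\setminus B$ fewer than $k$ times. Otherwise, $k$ tracks entered in this way would be exposed: each is reached by following the prefix, then a track of $B$, and then $P_j$. So membership in $B$ changes fewer than $2k$ times along this sequence.

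Each $A_i$ is the difference of two such prefix sets. The sequence of visits of $P_j$ therefore splits into at most $4kJ$ groups on which membership in $A_1,\dots,A_{j-1}$ is constant. For $a\in\bigcup_iA_i$, the pattern $\{i:a\in A_i\}$ is determined by its largest element $j$ and by the group of $a$ on $P_j$. Hence there are at most $4kJ^2=64k^7$ nonempty patterns.

Since $\sum_i|A_i|\ge2kh'$, at least $kh'/J=h'/(4k^2)$ tracks belong to $k$ or more of the sets $A_i$. At least $h'/(256k^9)\ge k$ of them have the same pattern. These tracks are visited in decreasing order by routes in $k$ different slots. Observation 4 gives a grid of order $k$, a contradiction. □

**Lemma 4:** For $k\ge2$, an acyclic graph with a braid of order $(2k)^{400}$ contains a grid of order $k$.

**Proof:** Suppose that it does not. Put $K=(2k)^{13}$ and fix a track $o$. A *stage* is a window of $(2K)^{28}+(2k)^{28}$ slots.

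In the first $(2K)^{28}$ slots of a stage, apply Lemma 3 with parameter $K$ to the reversed graph. This yields a set $U$ of $K$ tracks, each of which reaches $o$ without meeting the others. In the remaining slots, Lemma 3 yields an exposed set $S\subseteq U$ of size $k$. Thus the stage contains, for any two tracks of $S$, a path from the first to the second which meets no third track of $S$.

The braid has enough tracks and slots for $k(k-1)$ stages, with $k$ spare slots between consecutive stages. Consider two consecutive stages with selected sets $S$ and $S'$. Take the last node of each track of $S$ in the first stage, the first node of each track of $S'$ in the second stage, and all nodes strictly between the stages. A set of fewer than $k$ nodes misses a track of $S$, a track of $S'$, and a spare slot. By observation 1 and Menger's theorem, the graph induced on the nodes just taken contains $k$ disjoint paths from the $k$ last nodes to the $k$ first nodes.

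Joining these paths gives $k$ disjoint rows which, inside each stage, coincide with its selected tracks in some order. Each column is now built from $k-1$ consecutive stages. In the $p$-th of them, take a minimal path from row $p$ to row $p+1$ which meets no other row, and join these paths along the rows. Different columns occupy disjoint windows. The result is a grid of order $k$, a contradiction. □

## 4 Separating Sets in Lattices without Large Braids

A lattice without large braids need not have small balanced separators. We show that few nodes nevertheless suffice to destroy all long sequences of large intervals. The proof uses the rounding argument for directed multicuts from (Cheriyan et al., 2005), which we include in the form needed here.

**Lemma 5:** Let $\omega\ge0$ be node weights with total $\tau\ge1$. There is a set $X$ of at most $72\tau^3$ nodes such that, whenever $y$ is reachable from $x$ in $G-X$, the graph $G$ contains an $x$–$y$ path of weight less than 1.

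**Proof:** Start with the at most $8\tau$ nodes of weight at least $1/8$. Suppose that $G-X$ contains a path $P$ from $x$ to $y$ for which the conclusion fails. Let $d(v)$ be the least weight of an $x$–$v$ path in $G$, including its ends. By averaging, there is a $\theta\in(3/8,5/8)$ for which

$$\{v:\ d(v)-\omega(v)\le\theta<d(v)\}$$

has at most $4\tau$ members. Add them to $X$. They meet every path from a node with $d\le3/8$ to a node with $d\ge5/8$.

Take the longest prefix and the longest suffix of $P$ of weight at most $3/8$. Both have weight more than $1/4$. We have $d\le3/8$ on the prefix and, since $d(y)\ge1$, we have $d\ge5/8$ on the suffix. So the sum of $\omega(v)\omega(v')$ over all pairs with $v'$ reachable from $v$ in $G-X$ has dropped by at least $1/16$. This can happen at most $16\tau^2$ times. □

**Lemma 6:** Let $G$ be an acyclic graph with $n$ nodes and no braid of order $b$. Let $L=2b+3$ and $r\ge L$. There is a set $X$ of at most $r^{25}$ nodes such that $G-X$ contains no sets $Z_1,\dots,Z_L$, each of size at least $n/r$, in which every node of $Z_i$ reaches every node of $Z_{i+1}$ within $G-X$.

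The exponent does not depend on $b$, which is essential for Eq. (2). Applying Lemma 2 to a uniformly random chain would cost a factor $r^{b+1}$. We avoid this by sampling the chain from a Markov process.

**Proof:** Let $q=\lceil n/r\rceil$. A *system* consists of

- sets $Z_1,\dots,Z_L$ of $q$ nodes each, such that every node of $Z_i$ reaches every node of $Z_{i+1}$ in $G$;
- for each odd $i\le L-2$ and each pair $(z,z')\in Z_i\times Z_{i+2}$, a path from $z$ to $z'$.

Given a system, draw $z_i\in Z_i$ uniformly and independently. For odd $i\le L-2$, let $A_i$ be the path assigned to $(z_i,z_{i+2})$. The *load* of a node is the probability that it lies on one of these $b+1$ paths. If no system exists, we take $X=\emptyset$.

Consider any probability distribution on systems, and let $\ell$ be the largest expected load of a node. We claim that

$$\ell\ge\frac1{b^2r^5}. \tag{3}$$

Write $T_i=(z_i,z_{i+1},z_{i+2},A_i)$ for odd $i\le L-2$. We define a second random experiment. Draw $T_1$ from its original law. Then draw each $T_{i+2}$ from its original law, conditioned only on the node $z_{i+2}$ which it shares with $T_i$. Every $T_i$ keeps its law. Given a node $z_i$ with odd index, the tuples before and after it are now independent.

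We still have $z_1\le\dots\le z_L$, and the paths $A_i$ concatenate to a path through all nodes with odd index. This path meets the $b$ intervals of the chain $z_2\le z_4\le\dots\le z_{L-1}$. It therefore meets the set $Q$ which Lemma 2 assigns to that chain, and $|Q|\le b-1$.

Fix an odd $i\le L-2$, and let

$$D=(z_{i-2},z_{i-1},z_{i+1},z_{i+3},z_{i+4}),$$

where indices outside $1,\dots,L$ are omitted. Let $\kappa\le5$ be the length of $D$. We need two properties.

First, given $(z_i,z_{i+2},A_i)$, every value of $D$ has probability at most $q^{-\kappa}$. This conditional probability factors as

$$\Pr[z_{i-2},z_{i-1}\mid z_i]\cdot\Pr[z_{i+1}\mid z_i,z_{i+2},A_i]\cdot\Pr[z_{i+3},z_{i+4}\mid z_{i+2}].$$

Each factor concerns a single tuple and can be evaluated in the original experiment. There, conditioned on the system, the nodes are independent and uniform, and $A_i$ depends only on $z_i$ and $z_{i+2}$. The factors are thus at most $q^{-2}$, $q^{-1}$ and $q^{-2}$.

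Second, $Q$ and $A_i$ are independent given $D$. The set $Q$ depends only on $D$ and on the tuples other than $T_{i-2},T_i,T_{i+2}$. Given $z_{i-2}$ and $z_{i+4}$, those tuples are independent of these three.

Summing over the at most $n^\kappa$ values $\delta$ of $D$, we obtain

$$\Pr[A_i\cap Q\ne\emptyset]\le\sum_\delta\sum_v\Pr[v\in A_i,\,D=\delta]\,\Pr[v\in Q\mid D=\delta]\le n^\kappa q^{-\kappa}\ell\,(b-1).$$

One of the $b+1$ paths $A_i$ always meets $Q$. Hence $1\le(b+1)(b-1)r^5\ell$, which proves Eq. (3).

There are finitely many systems. By Eq. (3) and the minimax theorem, there are node weights $\omega\ge0$ with total $\tau=(b+1)b^2r^5$ such that, for every system, the union of the paths $A_i$ has expected weight at least $b+1$. Let $X$ be the set given by Lemma 5. Since $\tau\le r^8/4$, we have $|X|\le r^{25}$.

If $G-X$ contained sets $Z_1,\dots,Z_L$ as in the statement, we could shrink them to size $q$ and complete them to a system in which every assigned path has weight less than 1. The union of the paths $A_i$ would then always have weight less than $b+1$, a contradiction. □

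## 5 Upper Bound for the Number of Segments

**Theorem 1:** There is an absolute constant $c$ such that the $s$–$t$ paths of every lattice $G=(V,E)$ have an expression of size at most

$$|E|\cdot|V|^{\,c\log(2g(G))}. \tag{4}$$

For all affine arc costs, the envelope of $G$ has at most this many segments.

The proof applies Lemma 6 with a sequence of values of $r$, each the square of its predecessor. At each scale, a piece of a path either lies in a small interval or is handed on to the next scale. The reduction in size in the first case pays for all preceding scales.

**Proof:** Let $k=g(G)+1$, $b=(2k)^{400}$ and $L=2b+3$. By Lemma 4, no subgraph of $G$ has a braid of order $b$. Put

$$a=51\lceil\log(2L+1)\rceil,\qquad C=4a+2=O(\log k).$$

We merge parallel arcs. Restoring them multiplies the size of an expression by at most $|E|$. It then suffices to show, by induction on $n$, that every subgraph which is a lattice with $n$ inner nodes has an expression of size at most $(n+1)^C$.

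The case $n=0$ is trivial. For $1\le n\le L^2$, Lemma 1(b) with single arcs as pieces gives the size $(2n+4)^{\lceil\log(n+1)\rceil}\le(n+1)^C$.

Let $n>L^2$, and let $G^\circ$ be the graph induced on the inner nodes. Put $r_j=L^{2^j}$, and let $J$ be the least index with $r_J^2\ge n$. Then $r_J<n$. We define sets $X_0,\dots,X_{J+1}$ as follows:

- $X_0$ is empty;
- for $1\le j\le J$, the set $X_j$ is given by Lemma 6 for $G^\circ$ and $r_j$;
- $X_{J+1}$ consists of all inner nodes.

For all $j\le J$, we have $|X_{j+1}|\le r_j^{50}$.

Fix $j\le J$. Call a pair of nodes of $G^\circ-X_j$ *light* if its open interval in that graph has fewer than $n/r_j$ nodes, and *heavy* otherwise. There is no sequence $x_0,\dots,x_L$ in which all consecutive pairs are heavy. For $j\ge1$, this is Lemma 6 applied to the open intervals. For $j=0$, these intervals are disjoint and would, together with $x_0$, contain more than $n$ nodes.

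Let $f_j$ be the least number such that, for any two distinct nodes $x,y$, some expression of size at most $f_j$ denotes only $x$–$y$ paths and includes all those whose inner nodes avoid $X_j$. Then $f_{J+1}\le1$, and we have to bound $f_0$.

Take an $x$–$y$ path whose inner nodes avoid $X_j$. Divide its inner nodes greedily into consecutive blocks: a new block starts at the first node which forms a heavy pair with the first node of the current block. There are at most $L$ blocks, and any two nodes of one block form a light pair.

In each block, mark the first and the last node of $X_{j+1}$, if there are any. The marks cut the path into at most $2L+1$ pieces, each of one of two kinds:

1. The piece joins the two marks of one block. It is then a path of $G^\circ-X_j$ between the nodes of a light pair. By induction, all such paths for this pair have an expression of size at most $(2n/r_j)^C$.
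2. The inner nodes of the piece avoid $X_{j+1}$.

Apply Lemma 1(b) with $Y=X_{j+1}\cup\{x,y\}$. Since $2|Y|\le r_j^{51}$, we obtain

$$f_j\le r_j^{\,a}\big(f_{j+1}+(2n/r_j)^C\big). \tag{5}$$

We have $r_0r_1\cdots r_j\le r_j^2$ and $(2/r_j)^C\le r_j^{-C/2}=r_j^{-2a-1}$. Unrolling Eq. (5) therefore gives

$$f_0\le r_J^{2a}+n^C\sum_{j=0}^J\frac1{r_j}\le n^{2a}+\tfrac12n^C\le n^C.$$

This completes the induction. The statement on envelopes follows from Lemma 1(a). □

## 6 Lower Bounds for the Number of Segments

The construction below reads off the digits of $\gamma$ one after another. This idea is due to (Carstensen, 1983) and (Mulmuley and Shah, 2001), and a planar realization was first given in (Gajjar and Radhakrishnan, 2019). We give a short version which controls both the path length and the embedding into $\Gamma_k$.

**Theorem 2:**

(a) For all $k,n\ge2$, there is a lattice with at most $k^2n$ nodes and $g(G)\le k$ which has an envelope with at least $n^{\lfloor\log k\rfloor}$ segments.

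(b) Every lattice $G$ has affine costs for which its envelope has at least $2^{\lfloor(\log g(G))/3\rfloor^2}$ segments.

**Proof:** Let $h\ge1$ and $B=2^hn$. Consider the layered lattice whose paths are the sequences of states $y_1,\dots,y_{2^h-1}\in\{0,\dots,B-1\}$. Put $y_0=0$ and $d_x=y_x-y_{x-1}$. Position $x$ has *level* $i$ if it is an odd multiple of $2^{i-1}$. For $i=1,\dots,h$, define

$$C_i=\sum_{x\text{ of level }i}\Big(\frac{d_x(d_x+1)}{2n^i}-\gamma d_x+\sum_{j<i}\frac{y_{x+2^{j-1}}\,d_{x+2^{j-1}}-y_{x-2^{j-1}}\,d_{x-2^{j-1}}}{n^j}\Big).$$

The cost $\sum_i\varepsilon^iC_i$ is a sum of affine arc costs.

Choose digits $\delta_1,\dots,\delta_h\in\{0,\dots,n-1\}$, and let $\gamma=\sum_i\delta_in^{-i}+n^{-h}/2$. Suppose that $d_x=\delta_j$ at all positions of each level $j<i$. For $x$ of level $i$, the positions $x\pm2^{j-1}$ have level $j$, and their states differ by $d_x$ plus a constant. Up to a constant, $C_i$ therefore equals

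$$n^{-i}\sum_{x\text{ of level }i}\Big(\frac{d_x(d_x+1)}2-\theta d_x\Big),\qquad\theta=n^i\Big(\gamma-\sum_{j<i}\delta_jn^{-j}\Big)\in(\delta_i,\delta_i+1).$$

Each summand has its unique integer minimum at $d_x=\delta_i$. The sequence which makes these choices at all levels stays below $B$, so it is the unique lexicographic minimizer of $(C_1,\dots,C_h)$. For small $\varepsilon>0$, it is the unique cheapest path. The $n^h$ choices of digits thus give $n^h$ segments.

(a) Take $h=\lfloor\log k\rfloor$. The lattice has at most $4^hn$ nodes, and its paths have at most $2^h\le k$ arcs. A grid of order $k+1$ would contain a path with at least $2k$ arcs.

(b) We first realize the same cost function in $\Gamma_{4^hn}$. Expanding the cost gives

$$\sum_x\big(u_x(y_x,\gamma)-K_x\,y_{x-1}y_x\big),$$

where $u_x$ is affine in $\gamma$. For $x$ of level $i$, we have $K_x=\varepsilon^in^{-i}+O(\varepsilon^{i+1})>0$.

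Assign a square of $B\times B$ nodes to each position $x$. Place square $x+1$ below square $x$ if $x$ is odd, and to its right if $x$ is even. Within a square, number the columns from the left and the rows from the bottom, starting at 0. The state $y_x$ is the column or row through which a path leaves square $x$, and the arc by which it leaves has cost $u_x(y_x,\gamma)$. The arcs inside the squares have cost zero, with two exceptions:

- In an odd square $x>1$, the horizontal arcs of row $y$ cost $-K_xy$. The cheapest passage from row $y_{x-1}$ on the left to column $y_x$ at the bottom costs $-K_xy_{x-1}y_x$.
- In an even square, the vertical arcs of column $y$ cost $K_xy$. The cheapest passage from column $y_{x-1}$ at the top to row $y_x$ on the right costs $K_xy_{x-1}(B-1-y_x)$. We subtract $K_x(B-1)y_{x-1}$ on the entering arc.

The arcs leaving the last square are joined to the sink at zero cost, and all other arcs receive a prohibitive constant cost. The envelope is unchanged for $\gamma\in[0,1]$.

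Now let $h=\lfloor(\log g(G))/3\rfloor$, which we may assume to be positive, and $n=2^h$. Then $G$ contains a grid of order $4^hn$. Place the cost of each arc of $\Gamma_{4^hn}$ on the corresponding path between two crossings, and give the crossings cost zero. Join $s$ to the first crossing and the last crossing to $t$ by paths of cost zero. Since $G$ is acyclic, these paths do not pass through the other crossings or the paths between them. All remaining arcs receive a prohibitive cost. The envelope has at least $n^h=2^{h^2}$ segments. □

Part (a) shows that the exponent in Eq. (4) is optimal up to the value of $c$.

## 7 Algorithmic Aspects

A *minor* of a lattice is a lattice obtained by deleting arcs and nodes and by contracting arcs, where a contracted arc must be the only arc leaving its tail or the only arc entering its head. These are the usual butterfly minors.

To discuss algorithms that do not construct envelopes, we also consider the *line search problem*. Its input is a corpus of lattices with rational affine costs, a possibly empty phrase on each arc, and a list of references for each lattice. The question is whether, for some $\gamma$, the cheapest path of every lattice spells one of its references. Ties are broken lexicographically by arc numbers.

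**Corollary:** For a minor-closed class $\mathcal C$ of lattices, the following statements are equivalent:

1. Some grid lattice $\Gamma_k$ does not belong to $\mathcal C$.
2. The lattices in $\mathcal C$ have expressions of polynomial size.
3. The lattices in $\mathcal C$ have envelopes of polynomial size for all affine costs.
4. The envelope algorithm of (Macherey et al., 2008) performs polynomially many arithmetic operations on $\mathcal C$ for all affine costs.

If these statements hold, the line search problem on $\mathcal C$ is solvable in polynomial time. If they fail, it is not, unless $\mathrm{FPT}=\mathrm{W}[1]$.

**Proof:** A grid of order $k$ contracts to $\Gamma_k$. Statement 1 therefore bounds $g$ on $\mathcal C$, and Theorem 1 gives statements 2 and 3. The algorithm merges the envelopes of the sublattices $[s,v]$, to which Theorem 1 also applies, so statement 4 follows. Line search then only needs to decode at every breakpoint and once in each interval that the breakpoints determine.

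If statement 1 fails, Theorem 2(b) and Lemma 1(a) refute the other three. For the last claim, we reduce from the problem of finding a clique of size $h$ in a graph on $\{0,\dots,n-1\}$, which is W[1]-complete (Downey and Fellows, 1995).

For each pair $i<j\le h$, take a copy of $\Gamma_{4^hn}$ with the costs of Section 6. At the $n^h$ parameter values used there, the $C_i$ are multiples of $n^{-h}/2$ and polynomially bounded in $B$. Hence the costs can be chosen with bit length polynomial in $h$ and $\log n$. Label the arcs so that a path spells the at most four states which determine $d_{2^{i-1}}$ and $d_{2^{j-1}}$. The references are those of the at most $B^4$ strings for which these two differences are adjacent vertices.

For every $\gamma$, all copies select the same path. If every copy spells a reference, the numbers $d_1,d_2,d_4,\dots,d_{2^{h-1}}$ form a clique. Conversely, the vertices of a clique can be used as the digits $\delta_1,\dots,\delta_h$. The corpus has size $2^{O(h)}n^{O(1)}$, so a polynomial algorithm for line search would be a fixed-parameter algorithm for the clique problem. □

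The positive half requires no change to lattice MERT, which never has to find a grid or construct the expression. The constant $c$ obtained from our proof is large, so the result describes growth rates and does not predict running times on present-day lattices.

## 8 Related Work

The general upper bound for parametric shortest paths is due to (Gusfield, 1980), and Lemma 1(b) is the doubling argument behind it. A linear bound for series-parallel graphs appears in (Correa et al., 2017), and polynomial bounds for bounded treewidth in (Fernández-Baca and Slutzki, 1994). In (Gajjar and Radhakrishnan, 2019), the lower bound is extended to planar graphs, and the question is raised which graph classes have small parametric complexity. That paper also deduces lower bounds from undirected grid minors. For lattices, undirected minors do not give a characterization: a lattice with two completely connected inner layers can have arbitrarily large treewidth, yet it has fewer paths than arcs.

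The size of regular expressions for the paths of an acyclic graph is studied in (Ehrenfeucht and Zeiger, 1976). Its connection with envelopes, stated here as Lemma 1(a), is developed for monotone formulas in (Hrubeš and Yehudayoff, 2021). The Corollary supplies a converse for minor-closed classes of lattices: polynomial envelopes imply polynomial expressions.

Our notion of a grid follows (Reed et al., 1996). The directed grid theorem (Kawarabayashi and Kreutzer, 2015) has been given elementary bounds in (Hatzel et al., 2024), and a polynomial bound is treated in (Campos et al., 2026). That theorem concerns directed treewidth, which is zero for all acyclic graphs. Section 3 is nevertheless close in method to this line of work, and we claim no priority for Lemma 4 on its own. The alternative between a grid and a tree with many leaves is used in (Chekuri and Chuzhoy, 2016), and (Hatzel et al., 2024) treat the connections between disjoint paths as a graph that changes over time.

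Other minor-closed classes of two-terminal acyclic graphs are studied in (Deligkas and Meir, 2017). In (Kawarabayashi et al., 2025), the disjoint paths problem is shown to remain W[1]-hard on acyclic graphs without large grid minors. Excluding a grid thus does not make acyclic graphs easy for every path problem. We are not aware of an earlier upper bound on envelopes or expressions that is derived from an excluded directed grid.

## 9 Summary

We showed that the largest directed grid in a lattice governs the worst-case cost of exact line optimization. If this grid has order $g$, a lattice with $m$ arcs can be unfolded into a series-parallel lattice with $m^{O(\log 2g)}$ arcs, and the same quantity bounds its envelopes for all affine costs. The exponent is optimal up to a constant factor. For minor-closed classes, excluding a grid is necessary and sufficient for lattice MERT to be polynomial. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no other exact algorithm solves line search in polynomial time on any further minor-closed class. The proofs rely on Menger's theorem for paths, and it remains open which obstructions take the place of grids for hypergraphs and parse forests.

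## References

V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, and I. Sau. 2026. Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem. arXiv:2611.34710.

P. J. Carstensen. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan.

C. Chekuri and J. Chuzhoy. 2016. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63(5).

J. Cheriyan, H. Karloff, and Y. Rabani. 2005. Approximating directed multicuts. *Combinatorica*, 25(3).

J. Correa, T. Harks, V. J. C. Kreuzen, and J. Matuschke. 2017. Fare evasion in transit networks. *Operations Research*, 65(1).

A. Deligkas and R. Meir. 2017. Directed graph minors and serial-parallel width. arXiv:1711.01806.

R. G. Downey and M. R. Fellows. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141.

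C. Dyer. 2013. Minimum error rate training and the convex hull semiring. arXiv:1307.3675.

A. Ehrenfeucht and P. Zeiger. 1976. Complexity measures for regular expressions. *Journal of Computer and System Sciences*, 12(2).

D. Fernández-Baca and G. Slutzki. 1994. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 16(3).

K. Gajjar and J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. In *Proc. FOCS*. arXiv:1811.05115.

D. Gusfield. 1980. Sensitivity analysis for combinatorial optimization. Memorandum UCB/ERL M80/22, University of California, Berkeley.

M. Hatzel, S. Kreutzer, M. G. Milani, and I. Muzi. 2024. Cycles of well-linked sets and an elementary bound for the directed grid theorem. In *Proc. FOCS*.

P. Hrubeš and A. Yehudayoff. 2021. Shadows of Newton polytopes. In *Proc. Computational Complexity Conference*.

K. Kawarabayashi and S. Kreutzer. 2015. The directed grid theorem. In *Proc. STOC*.

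K. Kawarabayashi, N. Lorenz, M. G. Milani, and J. Stegemann. 2025. Directed disjoint paths remains W[1]-hard on acyclic digraphs without large grid minors. arXiv:2507.09868.

W. Macherey, F. J. Och, I. Thayer, and J. Uszkoreit. 2008. Lattice-based minimum error rate training for statistical machine translation. In *Proc. EMNLP*.

K. Mulmuley and P. Shah. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2).

F. J. Och. 2003. Minimum error rate training in statistical machine translation. In *Proc. ACL*, pages 160–167.

B. Reed, N. Robertson, P. Seymour, and R. Thomas. 1996. Packing directed circuits. *Combinatorica*, 16(4).
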